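\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator*{\avg}{avg}

\title{Low-degree sufficiency of tree counts in sparse block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

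\begin{document}
\maketitle

\begin{abstract}
Low-degree lower bounds for testing between two planted distributions locate thresholds, and they operate where the planted structure cannot be recovered. They leave open the classical question of statistical efficiency: how much information about a latent variable model can a low-degree procedure extract, and which statistics carry it?

We answer this question for stochastic block models with bounded average degree and generic parameters, however well the communities can be recovered. We prove that tree counts are asymptotically sufficient for polynomials of degree $o(n)$: for a likelihood ratio, a score or a latent functional, the best low-degree approximation is a Gaussian conditional expectation given these counts. This yields a low-degree version of Le Cam's theory. The squared advantage between the parameters $\theta$ and $\theta+h/\sqrt n$ converges to $\exp(h^{\mathsf T}I(\theta)h)$ for all degrees $1\ll D\ll n$, where $I(\theta)$ is the Fisher information of the tree counts, and $I(\theta)^{-1}$ is the exact local minimax risk of low-degree estimators. In some models, unrestricted tests detect local alternatives against which the low-degree advantage is almost trivial.
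\end{abstract}

\section{Introduction}

Polynomials of low degree are a standard proxy for efficient algorithms in statistics \cite{Hopkins,KWB,SchrammWein,Wein}. Both for testing and for estimation, their performance is measured by
\begin{equation}\label{eq:corr}
\Corr^2_{\le D}(x)=\sup_{f:\deg f\le D}\frac{\E[xf(Y)]^2}{\E[f(Y)^2]}\ ,
\end{equation}
where $Y$ is the observation and $x$ is a likelihood ratio or a quantity to be estimated. When $Y$ has independent entries, Parseval's identity evaluates \eqref{eq:corr}. When the law of $Y$ contains a planted structure, no such formula is available in general.

Carpentier, Giancola, Giraud and Verzelen \cite{CGGV} restored an approximate Parseval identity for latent graph models. They showed that centered subgraph counts are almost orthonormal when the signal is weak, and they deduced lower bounds for testing a planted model against a small alteration of it. Their identity also exhibits the optimal polynomials. It holds below the recovery threshold, and they point out that their basis is not expected to describe the optimal polynomials above it. Yet a statistician who fits a block model typically works in a regime where the graph says something about the communities. There, the parameters can be estimated at rate $n^{-1/2}$, and the question is the best constant.

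In this work, we settle this question in the sparse stochastic block model. Fix an integer $K$ and a parameter $\theta=(\pi,W)$, where $\pi$ is a probability vector on $[K]$ and $W$ is a symmetric $K\times K$ matrix, both with positive entries. The vertices $i\in[n]$ receive independent \emph{types} $z_i\sim\pi$. Given the types, the edge indicators $A_{ij}$ are independent, with
\[
\PP_\theta[A_{ij}=1\mid z]=W_{z_iz_j}/n\ .
\]
The observation $Y$ consists of the edges and of the \emph{attributes} $\iota(z_i)$, where $\iota$ is a fixed map on $[K]$. A constant $\iota$ gives the usual block model. Other choices give discrete covariates or partially revealed labels. Polynomials are taken in the indicators of the edges and of the attributes.

\subsubsection*{Our contributions.}
The exact limits below hold when the types have distinct expected degrees, or under a weaker identifiability condition. They exclude countably many values of the edge density, at which we obtain two-sided bounds.
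\begin{enumerate}
\item We prove that tree counts are sufficient for polynomials of degree $o(n)$ (Theorem~\ref{thm:main}). For every target $x$ that is asymptotically a function of the Gaussian fluctuations of the latent graph, we compute the limit of \eqref{eq:corr}. Equivalently, Hermite polynomials of tree counts form an almost orthonormal family for which Parseval's identity holds. There is no restriction on the signal strength.
\item We deduce the exact low-degree advantage against local alternatives, the exact error for estimating latent functionals, and the exact local minimax risk for estimating $\theta$ (Theorems~\ref{thm:test} and~\ref{thm:est}). The optimally weighted method of moments on trees is thus efficient among all estimators of degree $o(n)$.
\item We show that the resulting information bound is a computational one: unrestricted tests can exceed it by an arbitrary amount (Proposition~\ref{prop:gap}).
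\end{enumerate}

\subsubsection*{A glimpse at the technique.}
We do not control a Gram matrix of growing size. We identify instead the weak limits of polynomials of degree $o(n)$, in three steps.
\begin{enumerate}
\item We average the polynomial over the $n$-vertex subgraphs of a slightly larger graph. Its total influence becomes bounded, whatever its degree, so that its limit has a gradient. This gradient is a function of a Galton--Watson tree with hidden types.
\item We show that the gradient does not depend on the hidden types. For this we introduce a low-degree analogue of the $\chi^2$ divergence. It tensorizes, and it obeys a chain rule that lowers the degree by one, which allows an induction on the degree.
\item We integrate the gradient. A Bethe-type formula, with one term per vertex and one per edge, turns out to be an orthogonal projection. It rebuilds the statistic from observable tree counts.
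\end{enumerate}

\subsection{Related literature}

\subsubsection*{Planted-versus-planted testing.}
Low-degree bounds for such problems were obtained in \cite{RSWY,KVWX,CGGV}. Skeja, Guti\'errez Espinoza, Skerman and Wein \cite{SGSW} found the first sharp thresholds, for counting communities. They build on the method of Sohn and Wein \cite{SohnWein}, who expand polynomials in a space that includes the latent variables, as we also do. These works show that the advantage is bounded, or close to one, below the recovery threshold. To our knowledge, no nontrivial limit of the advantage has been published for a null model in which recovery is possible.

\subsubsection*{Optimality of message passing.}
In the spiked Wigner model, Montanari and Wein \cite{MW} proved that polynomials of constant degree estimate a latent coordinate no better than approximate message passing. Li \cite{Li} reached degree $o(n^{1/60})$, and Fu, Jones, Sohn and Wein \cite{FJSW} reached degree $o(n)$ under a stability condition. Our second step is a statement of this kind for sparse graphs, with a different proof. Results of this kind describe one latent variable at leading order. Testing and parameter estimation depend on collective fluctuations of relative size $n^{-1/2}$, which require the two other steps.

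\subsubsection*{Parameter estimation in block models.}
Bickel, Chen and Levina \cite{BCL} introduced moment estimators based on tree counts. Local asymptotic normality was proved in \cite{BCCZ} for degrees much larger than $\log n$. For bounded degrees, Decelle et al.\ \cite{DKMZ} proposed to learn the parameters from the Bethe free energy. In the symmetric model, estimators based on cycles appear in \cite{MNS}, and the Fisher information of cycle counts is studied in \cite{Ghandali}.

\subsubsection*{Tools.}
We use the orthogonal decompositions of Hoeffding \cite{Hoeffding} and of Janson and Nowicki \cite{JN}. Our pinning argument is a Hilbert space variant of that of \cite{Montanari,RT}. The vertex-minus-edge formula has the form of the entropy of Bordenave and Caputo \cite{BC}, and the integration step is in the spirit of Varadhan's treatment of closed forms \cite{Varadhan}. Proposition~\ref{prop:gap} combines exhaustive search below the Kesten--Stigum threshold, as in \cite{BMNN}, with robust non-reconstruction, as in \cite{JM}.

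\subsection{Organization of the manuscript}
Section~\ref{s:set} introduces the statistical problems. Section~\ref{s:basis} constructs the polynomials and states the sufficiency theorem, whose consequences are given in Section~\ref{s:main}. Section~\ref{s:def} collects definitions on trees, and Section~\ref{s:core} reduces the theorem to two propositions. These are proved in Appendices~\ref{a:grad} and~\ref{a:bethe}. The remaining proofs are in Appendices~\ref{a:tech} and~\ref{a:cons}.

\section{Setting}\label{s:set}

We write $G$ for the graph together with its types. A \emph{typed tree} carries a type at each vertex, and an \emph{observed tree} carries only an attribute. Let $\Lambda$ be the law of the typed Galton--Watson tree $T$ in which the root $o$ has type $z_o\sim\pi$ and a vertex of type $a$ has $\mathrm{Poisson}(W_{ab}\pi_b)$ children of type $b$. This is the local limit of $G$. A function of $T$ is \emph{observable} if it depends only on the underlying observed tree. We set $d_a=\sum_bW_{ab}\pi_b$.

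\begin{condition}[\texttt{C-Types}]
For all $a\ne b$, there is a rooted observed tree whose expected number of rooted copies in $T$ is different given $z_o=a$ and given $z_o=b$.
\end{condition}

This condition is assumed throughout. It holds when the $d_a$ are distinct, hence for almost every $\theta$. It also holds when the rows of $W$ are distinct and each label is revealed with some positive probability. It is invariant under $W\mapsto\rho W$.

Gluing two trees at their roots multiplies their conditional expected counts. These functions of $z_o$ therefore span an algebra, which separates points. So there are linear combinations $Q_a$ of rooted observed tree counts such that
\begin{equation}\label{eq:Q}
\E[Q_a(T)\mid z_o=b]=\1\{a=b\}\ .
\end{equation}

\subsection{Estimation}
For a random variable $x=x(G)$, the smallest mean squared error of a polynomial of degree $D$ is $\E[x^2]-\Corr^2_{\le D}(x)$. Typical targets are the size of a block and the number of edges between two blocks.

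For the parameter itself, call \emph{direction} a vector $h=((h_a),(h_{ab}))$ with $\sum_ah_a=0$ and $h_{ab}=h_{ba}$. The local minimax risk of a linear form $c$ is
\[
\mathcal R_{\le D}(c,L)=\inf_{f:\deg f\le D}\ \sup_{|h|\le L}\ n\,\E_{\theta+h/\sqrt n}\Big[\big(f-c^{\mathsf T}(\theta+h/\sqrt n)\big)^2\Big]\ .
\]

\subsection{Complex testing}
The difficulty of testing $\theta$ against $\theta'$ is measured by
\[
\Adv_{\le D}(\theta,\theta')=\sup_{f:\deg f\le D}\frac{\E_{\theta'}[f]}{\sqrt{\E_\theta[f^2]}}\ .
\]
This is $\Corr_{\le D}(x)$ for the likelihood ratio $x$ of $G$. We consider the critical scale $\theta'=\theta+h/\sqrt n$. An example is the alteration of the hidden subclique model in \cite{CGGV}, for a subclique of linear size from which a fraction of order $n^{-1/2}$ of the vertices is removed.

\section{Almost orthonormal and sufficient polynomials}\label{s:basis}

\subsection{The space of tree counts}
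For a finite typed tree $H$, let $|H|$ be its number of vertices and $\aut(H)$ its number of automorphisms. Let $N_H(\cdot)$ count the injective type-preserving homomorphisms from $H$, and put
\[
\omega(H)=\prod_{v\in V(H)}\pi_{z_v}\prod_{uv\in E(H)}W_{z_uz_v}=\lim_n n^{-1}\E[N_H(G)]\ .
\]
Let $\cP$ be the span of the $N_H$. The count of an observed tree is the sum of $N_H$ over its compatible typings, and $\cP_\obs$ is the span of these counts. It contains the number of vertices, denoted by $N_\circ$.

To $Z\in\cP$ we attach coefficients $\widehat Z(J)$, indexed by isomorphism classes of typed trees. They are defined by linearity from
\begin{equation}\label{eq:coef}
\widehat{N_H}(J)=N_J(H)\,\omega(H)/\omega(J)\ .
\end{equation}
This map is triangular, so it identifies $\cP$ with the finitely supported coefficient vectors. For $\rho>0$, define
\begin{equation}\label{eq:norm}
\langle Z,Z'\rangle=\sum_J\frac{\omega(J)}{\aut(J)}\widehat Z(J)\widehat{Z'}(J)\ ,\qquad
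\|Z\|_\rho^2=\sum_J\rho^{-|J|}\frac{\omega(J)}{\aut(J)}\widehat Z(J)^2\ .
\end{equation}
Let $\cH$ be the completion of $\cP$ for $\|\cdot\|=\|\cdot\|_1$, and let $\cH_\obs$ be the closure of $\cP_\obs$. Write $\dist_\rho$ for the distance associated with $\|\cdot\|_\rho$. We also need the closed subspace
\[
\cH^+_\obs=\{\phi\in\cH:\ \dist_\rho(\phi,\cP_\obs)=0\text{ for all }\rho>1\}\ \supset\ \cH_\obs\ .
\]
We say that $\theta$ is \emph{regular} if $\cH^+_\obs=\cH_\obs$.

\begin{lemma}\label{lem:regular}
For any $(\pi,W)$, the parameter $(\pi,\rho W)$ is regular for all but countably many $\rho>0$.
\end{lemma}

\subsection{Centered forests}
From now on, $G$ is sampled with a parameter $\theta_n=(\pi_n,W_n)$ that converges to $\theta$. A tree $J$ in the complete graph on $[n]$ inherits its types from $G$. If $J$ has an edge, we put
\[
Z[J]=\widehat Z(J)\prod_{ij\in E(J)}\big(A_{ij}-\E[A_{ij}\mid z]\big)\ .
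\]
If $J$ is a single vertex $i$, we put $Z[J]=\widehat Z(z_i)-\E[\widehat Z(z_i)]$. For $Z_1,\dots,Z_k\in\cP$, define
\begin{equation}\label{eq:Psi}
\Psi_n(Z_1,\dots,Z_k)=n^{-k/2}\sum_{J_1,\dots,J_k\text{ vertex-disjoint}}\ \prod_{l=1}^kZ_l[J_l]\ ,
\end{equation}
with $\Psi_n=1$ for $k=0$. As in \cite{CGGV}, these sums are invariant under relabeling and centered along connected components. Here they also depend on the types.

Let $(\Gamma(Z))_{Z\in\cH}$ be the centered Gaussian process with covariance $\langle Z,Z'\rangle-\langle Z,N_\circ\rangle\langle Z',N_\circ\rangle$. Since $\|N_\circ\|=1$, we have $\Gamma(N_\circ)=0$. We write $\Gamma(Z_1,\dots,Z_k)$ for the Wick product of $\Gamma(Z_1),\dots,\Gamma(Z_k)$. Wick products span a dense subspace of $L^2(\Gamma)$ \cite{Janson}.

\begin{lemma}\label{lem:moments}
The variables $\Psi_n(Z_1,\dots,Z_k)$ converge jointly, in all moments, to the variables $\Gamma(Z_1,\dots,Z_k)$. Moreover, $n^{-1/2}(Z(G)-\E[Z(G)])-\Psi_n(Z)\to0$ in $L^p$ for all $Z\in\cP$ and $p<\infty$.
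\end{lemma}

\subsection{The sufficiency theorem}

\begin{definition}
Random variables $x_n=x_n(G)$ \emph{have limit} $x\in L^2(\Gamma)$ if $\E[x_n^2]\to\E[x^2]$ and if, for all $k\ge0$ and $Z_1,\dots,Z_k\in\cP$,
\[
\E[x_n\Psi_n(Z_1,\dots,Z_k)]\to\E[x\,\Gamma(Z_1,\dots,Z_k)]\ .
\]
\end{definition}

In this case, if a combination of Wick products is within $\eta$ of $x$ in $L^2$, then the same combination of the $\Psi_n$ is within $\eta+o(1)$ of $x_n$. In particular, limits respect linear combinations and inner products. By Lemma~\ref{lem:moments}, polynomials and bounded continuous functions of normalized typed tree counts have limits. So do scores and local likelihood ratios, see Appendix~\ref{a:cons}.

\begin{theorem}\label{thm:main}
Assume \texttt{C-Types}. Let $\theta_n\to\theta$, $D_n\to\infty$ and $D_n=o(n)$. If $x_n$ has limit $x$, then
\[
\E\Big[\E[x\mid\Gamma(\cH_\obs)]^2\Big]\le\liminf_n\Corr^2_{\le D_n}(x_n)\le\limsup_n\Corr^2_{\le D_n}(x_n)\le\E\Big[\E[x\mid\Gamma(\cH_\obs^+)]^2\Big]\ .
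\]
If $\theta$ is regular, the four quantities are equal.
\end{theorem}

The theorem can be read as a Parseval identity. Orthonormalize the observed tree counts into a sequence $N_\circ,Z_1,Z_2,\dots$. For a multi-index $\alpha$, let $\Phi_\alpha$ be the corresponding product of normalized Hermite polynomials in the variables $n^{-1/2}(Z_i(G)-\E[Z_i(G)])$. The $\Phi_\alpha$ are polynomials in $Y$, and any finite family of them is almost orthonormal. At a regular parameter, Theorem~\ref{thm:main} states that
\[
\lim_n\Corr^2_{\le D_n}(x_n)=\sum_\alpha\lim_n\E[x_n\Phi_\alpha]^2\ .
\]

\section{Main low-degree bounds}\label{s:main}

Throughout this section, $D=D_n$ satisfies $D\to\infty$ and $D=o(n)$. For a direction $h$, let $S_h\in\cP$ have coefficient $h_a/\pi_a$ on a vertex of type $a$, coefficient $h_{ab}/W_{ab}$ on an edge with types $a,b$, and no other nonzero coefficient. By \eqref{eq:coef}, we have $\langle N_H,S_h\rangle=\partial_h\omega(H)$.

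We define the \emph{tree information} $I=I(\theta)$ by letting $h^{\mathsf T}Ih$ be the squared norm of the projection of $S_h$ on $\cH_\obs$. Explicitly,
\[
h^{\mathsf T}Ih=\lim_{k\to\infty}v_k^{\mathsf T}\Sigma_k^{-1}v_k\ .
\]
Here $v_k$ lists the derivatives $\partial_h$ of the densities of the observed trees with at most $k$ vertices, and $\Sigma_k$ is their Gram matrix \eqref{eq:norm}. The sequence is nondecreasing, and each term is a rational function of $\theta$. We define $I^+$ in the same way from $\cH^+_\obs$.

\subsection{Complex testing problem}

\begin{theorem}\label{thm:test}
Assume \texttt{C-Types} and let $\theta_n\to\theta$. For any direction $h$,
\[
e^{h^{\mathsf T}Ih}-o(1)\le\Adv^2_{\le D}(\theta_n,\theta_n+h/\sqrt n)\le e^{h^{\mathsf T}I^+h}+o(1)\ .
\]
If $\theta$ is regular, the limit is $e^{h^{\mathsf T}Ih}$. If in addition the direction of the alternative is drawn from a finitely supported prior, the squared advantage converges to $\E[e^{h^{\mathsf T}Ih'}]$, where $h$ and $h'$ are independent draws from the prior.
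\end{theorem}

These are the second moments of the likelihood ratios in the Gaussian shift experiment with information $I$.

\subsection{Estimation problem}

\begin{theorem}\label{thm:est}
Assume \texttt{C-Types} and let $\theta$ be regular.
\begin{enumerate}
\item For any $Z\in\cP$, we have $n^{-1}\inf_{\deg f\le D}\E_\theta[(f-Z(G))^2]\to\dist_1(Z,\cH_\obs)^2$.
\item The form $I$ is positive definite on the space of directions, and
\[
\lim_{L\to\infty}\liminf_n\mathcal R_{\le D}(c,L)=\lim_{L\to\infty}\limsup_n\mathcal R_{\le D}(c,L)=c^{\mathsf T}I^{-1}c\ .
\]
\end{enumerate}
\end{theorem}

\subsection{Optimal polynomials and a computational gap}
The optimal polynomials are explicit. In Theorem~\ref{thm:est}, affine functions of finitely many tree counts come arbitrarily close to the optimum. In Theorem~\ref{thm:test}, one takes the tree statistic with weights $\Sigma_k^{-1}v_k$, centers it, divides it by $\sqrt n$, and truncates the Hermite expansion of its exponential. All these statistics have bounded degree and can be computed in polynomial time. Unrestricted procedures can do much better.

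\begin{proposition}\label{prop:gap}
Let $K=100$, with no attributes. For any $\eta>0$, there are a parameter $\theta$ satisfying \texttt{C-Types}, a direction $h$, and parameters $\theta_n\to\theta$ indexed by an infinite set of integers, such that:
\begin{enumerate}
\item some test of $\theta_n$ against $\theta_n+h/\sqrt n$ has sum of error probabilities at most $\eta$;
\item $\limsup_n\Adv^2_{\le D}(\theta_n,\theta_n+h/\sqrt n)\le1+\eta$ for all $D=o(n)$.
\end{enumerate}
\end{proposition}

\section{Tree definitions}\label{s:def}

Constants $C$ may depend on $\theta$ and on objects that are fixed in the context. They never depend on $n$.

\subsection{Rooted counts and gradients}
Let $T\oplus T'$ be the tree obtained by attaching the root of $T'$ as a new child of the root of $T$. Let $T_c$ be the subtree of a child $c$ of the root. Define the symmetric measure
\[
\Lambda_e(dT,dT')=W_{z_oz_{o'}}\Lambda(dT)\Lambda(dT')\ .
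\]
Mecke's formula for Poisson processes reads
\begin{equation}\label{eq:mecke}
\int\sum_cu(T\setminus T_c,T_c)\,d\Lambda=\int u\,d\Lambda_e\ .
\end{equation}
The symmetry of $\Lambda_e$ implies that $\Lambda$ satisfies the mass transport principle \cite{AL}. We call functions of $T$ \emph{vertex functions}, and functions of $(T,T')$ \emph{edge functions}. Their norms are those of $L^2(\Lambda)$ and $L^2(\Lambda_e)$.

For a rooted typed tree $H$, let $N_H^\bullet$ count its root-preserving embeddings, and let $\cP^\bullet$ be the span of these functions. We define coefficients $\widehat\xi$ for $\xi\in\cP^\bullet$ by \eqref{eq:coef}, with rooted trees and rooted embeddings. Classifying pairs of embeddings by the intersection of their images gives
\[
\int\xi\xi'\,d\Lambda=\sum_{J\text{ rooted}}\frac{\omega(J)}{\aut(J)}\widehat\xi(J)\widehat{\xi'}(J)\ .
\]
By Lemma~\ref{lem:calculus}(i) below, this identity extends to $L^2(\Lambda)$. Taking tensor products, edge functions have coefficients indexed by trees with a marked directed edge, and the same identity holds.

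The \emph{gradients} of $Z\in\cP$ count the copies that contain a given vertex or a given edge:
\[
\nabla Z(T)=Z(T)-Z(T-o)\ ,\qquad\nabla_eZ(T,T')=\nabla Z(T\oplus T')-\nabla Z(T)\ .
\]
Both are local, so they make sense on infinite trees. By \eqref{eq:coef}, their coefficients on a tree $J$ equal $\widehat Z(J)$, wherever the marked vertex or edge is. Hence
\[
\|\nabla Z\|^2=\sum_J|J|\,\frac{\omega(J)}{\aut(J)}\widehat Z(J)^2\ ,\qquad\|Z\|\le\|\nabla Z\|\ ,\qquad\|\nabla_eZ\|^2\le2\|\nabla Z\|^2\ .
\]
The gradients extend to the $\phi\in\cH$ for which this sum is finite, which we say have \emph{finite energy}. If $\nabla\phi$ is observable, then so is $\nabla_e\phi$, by \eqref{eq:mecke}. The adjoints $\nabla^*$ and $\nabla_e^*$ sum the coefficients over the positions of the marked vertex or edge. By the Cauchy--Schwarz inequality, for $\rho>1$,
\begin{equation}\label{eq:smooth}
\|\nabla^*\xi\|_\rho\le C_\rho\|\xi\|\ ,\qquad\|\nabla_e^*\xi\|_\rho\le C_\rho\|\xi\|\ .
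\end{equation}

For $\xi\in\cP^\bullet$, let $\xi(G,i)$ be the corresponding count in $G$ rooted at $i$. If $\int\xi\,d\Lambda=0$, let $\Psi_n^i(\xi;Z_2,\dots,Z_k)$ be the sum \eqref{eq:Psi} in which $J_1$ contains $i$, its coefficient is $\widehat\xi(J_1,i)$, and the normalization is $n^{-(k-1)/2}$. Then
\begin{equation}\label{eq:sumroot}
\sum_{i\in[n]}\Psi_n^i(\xi;Z_2,\dots,Z_k)=\sqrt n\,\Psi_n(\nabla^*\xi,Z_2,\dots,Z_k)\ .
\end{equation}

\begin{lemma}\label{lem:rooted}
Let $U_n=\Psi_n(Z_2,\dots,Z_k)$ and let $\xi\in\cP^\bullet$ be centered.
\begin{enumerate}
\item[(i)] The moments of $\xi(G,1)$ are bounded, and $\Psi_n^1(\xi;Z_2,\dots,Z_k)-\xi(G,1)U_n\to0$ in $L^2$.
\item[(ii)] Condition on the presence of a given typed tree on a given set of vertices of bounded size. The sum of the terms of $U_n$ that meet this set tends to $0$ in $L^2$.
\end{enumerate}
\end{lemma}

\subsection{Further definitions}

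\subsubsection*{Change of density.}
Let $\theta'=(\pi,\rho W)$, and mark with a prime the objects attached to $\theta'$. Then $\omega'(J)=\rho^{|J|-1}\omega(J)$. Let $R_\rho$ multiply the coefficient on $J$ by $\rho^{-|J|}$. It sends the count $N_H$ at $\theta$ to the count $\rho^{-|H|}N_H$ at $\theta'$, so it maps $\cP_\obs$ onto $\cP'_\obs$. For coefficient vectors $Z$ and $S$,
\begin{equation}\label{eq:scale}
\langle R_\rho Z,S\rangle'=\rho^{-1}\langle Z,S\rangle\ ,\qquad\|R_\rho Z\|'_{\tilde\rho}=\rho^{-1/2}\|Z\|_{\rho\tilde\rho}\ .
\end{equation}

\subsubsection*{Stability.}
Let $P^a$ be the law of a \emph{branch} hanging from a parent of type $a$. This is the Galton--Watson tree whose root type has law $\mu_a(b)=W_{ab}\pi_b/d_a$. The laws $P^a$ have bounded densities with respect to each other. Let $\alpha_u^a$ be the law under $P^a$ of the type of a vertex $u$ given the whole observed tree, seen as a row vector. Put
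\[
\sigma_s=\max_{a,b}E^a\sum_{u\text{ at depth }s}\big|(\alpha_u^b-\alpha_u^a)W\big|^2\ .
\]
We say that $\theta$ is \emph{stable} if $\sigma_s\to0$. This is a Kesten--Stigum condition at the fixed point of belief propagation. Our theorems do not assume it, thanks to the next lemma.

\begin{lemma}\label{lem:stable}
Under \texttt{C-Types}, the parameter $(\pi,\rho W)$ is stable for almost every $\rho>0$.
\end{lemma}

\subsubsection*{Hoeffding decomposition.}
Let $\E_i$ integrate out the type of the vertex $i$ and all edges at $i$. These projections commute, so any function decomposes orthogonally as $F=\sum_SF_S$, where
\[
F_S=\prod_{i\in S}(1-\E_i)\prod_{i\notin S}\E_i\,F\ ,\qquad\sum_i\|F-\E_iF\|^2=\sum_S|S|\,\|F_S\|^2\ .
\]
The \emph{order} of $F$ is the largest $|S|$ with $F_S\ne0$. A polynomial of degree $D$ has order at most $2D$.

\section{Core of the proof}\label{s:core}

Here and in Appendix~\ref{a:grad}, limits in $n$ are taken along an arbitrary non-principal ultrafilter. Theorem~\ref{thm:main} rests on two propositions.

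\begin{proposition}\label{prop:grad}
Let $\theta$ be stable and $\theta_n\to\theta$. Let $g_n$ be polynomials of degree $o(n)$, bounded in $L^2$, and let $U_n=\Psi_n(Z_2,\dots,Z_k)$. Suppose that $\psi\in L^2(\Lambda)$ satisfies
\begin{equation}\label{eq:weak}
\E[g_nU_n\,\xi(G,1)]\to\int\psi\,\xi\,d\Lambda\qquad\text{for all centered }\xi\in\cP^\bullet\ .
\end{equation}
Then $\psi$ is observable.
\end{proposition}

\begin{proposition}\label{prop:bethe}
Assume \texttt{C-Types}. If $\phi\in\cH$ has finite energy and $\nabla\phi$ is observable, then $\phi\in\cH^+_\obs$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 0: Lower bound.} Polynomials in the variables $\Gamma(Z)$, $Z\in\cP_\obs$, are dense in $L^2(\Gamma(\cH_\obs))$. By Lemma~\ref{lem:moments}, each of them is the limit of a polynomial in $Y$ of bounded degree. The first inequality follows.

\medskip\noindent\textbf{Step 1: Weak limits.} Let $f_n$ have degree at most $D_n$, with $\E[f_n^2]\le1$. By Lemma~\ref{lem:moments} and the Riesz representation theorem, there is $F\in L^2(\Gamma)$ with $\E[F^2]\le1$ such that
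\[
\E[f_n\Psi_n(Z_1,\dots,Z_k)]\to\E[F\,\Gamma(Z_1,\dots,Z_k)]
\]
for all $Z_1,\dots,Z_k\in\cP$. Then $\E[x_nf_n]\to\E[xF]$. It therefore suffices to show that $F$ is measurable with respect to $\Gamma(\cH_\obs^+)$.

Fix $k\ge1$ and $Z_2,\dots,Z_k\in\cP$, and define $\phi\in\cH$ by $\langle\phi,Z\rangle=\E[F\,\Gamma(Z,Z_2,\dots,Z_k)]$. We show below that $\phi\in\cH_\obs^+$. The kernel of $F$ in the $k$-th Wiener chaos is symmetric, so it then lies in $(\cH_\obs^+)^{\otimes k}$. This gives the required measurability.

\medskip\noindent\textbf{Step 2: Adding vertices.} Choose $\rho>1$ such that $\theta'=(\pi,\rho W)$ is stable. Extend $G$ to $n'=\lfloor\rho n\rfloor$ vertices, keeping the same edge probabilities. This is a block model on $n'$ vertices whose parameter converges to $\theta'$.

Let $f'_n$ be the average of $f_n$ over all injections of $[n]$ into $[n']$. It is an invariant polynomial of degree at most $D_n$. Let $\bar f_n$ be the symmetrization of $f_n$ over $[n]$. A Hoeffding component of $f_n'$ on a set of size $j$ is that of $\bar f_n$ multiplied by $\binom nj/\binom{n'}j$, and there are $\binom{n'}j$ such sets instead of $\binom nj$. The squared norm at level $j$ is thus multiplied by at most $(n/n')^j$. Therefore
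\begin{equation}\label{eq:influence}
n'\,\|f_n'-\E_1f_n'\|^2\le\sup_jj\,(n/n')^j\le C_\rho\ .
\end{equation}

Conditioning $\Psi_{n'}$ on a subgraph with $n$ vertices keeps only the terms inside this subgraph. So, for the same coefficient vectors on both sides,
\[
\E[f_n'\Psi_{n'}(Z,Z_2,\dots,Z_k)]=(n/n')^{k/2}\,\E[f_n\Psi_n(Z,Z_2,\dots,Z_k)]\to\langle\phi',Z\rangle'\ ,
\]
where $\phi'=\rho^{1-k/2}R_\rho\phi$ by \eqref{eq:scale}. Since $\rho>1$, the vector $\phi'$ has finite energy at $\theta'$.

\medskip\noindent\textbf{Step 3: The gradient is observable.} Let $f_n^\circ$ be obtained from $f_n'$ by setting the edges at vertex $1$ to zero and its attribute to a fixed value. Given the rest of the graph, this configuration has probability bounded away from zero. Hence $\|f_n^\circ-\E_1f_n'\|\le C\|f_n'-\E_1f_n'\|$. By \eqref{eq:influence}, the polynomials $g_n=\sqrt{n'}(f_n'-f_n^\circ)$ are bounded in $L^2$.

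Let $\xi\in\cP^\bullet$ be centered. The function $f_n^\circ$ does not involve vertex $1$, and $\E_1\Psi_{n'}^1=0$. By invariance and \eqref{eq:sumroot},
\[
\E[g_n\Psi^1_{n'}(\xi;Z_2,\dots,Z_k)]=\E[f_n'\Psi_{n'}(\nabla^*\xi,Z_2,\dots,Z_k)]\to\int\xi\,\nabla\phi'\,d\Lambda'\ .
\]
Lemma~\ref{lem:rooted}(i) and Proposition~\ref{prop:grad} show that $\nabla\phi'$ is observable.

\medskip\noindent\textbf{Step 4: Integration.} Apply Proposition~\ref{prop:bethe} at $\theta'$. By \eqref{eq:scale}, we get $\dist_{\rho\tilde\rho}(\phi,\cP_\obs)=0$ for all $\tilde\rho>1$. By Lemma~\ref{lem:stable}, $\rho$ can be taken arbitrarily close to $1$. Hence $\phi\in\cH_\obs^+$.
\end{proof}

\section{Discussion}

\subsection{Scope of the results}
Condition \texttt{C-Types} excludes the symmetric block model without attributes. If the rows of $W$ are distinct, revealing each label with a small probability restores the condition, and it can only help the statistician. Theorem~\ref{thm:main} therefore gives upper bounds in these models as well. We do not show that they are attained when no label is revealed.

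At the countably many non-regular densities, we only have the two-sided bounds. We expect these densities to include the points where the fixed point of belief propagation jumps. We do not know the limit there.

\subsection{Open directions}
The proof uses compactness and gives no rate of convergence. It covers a fixed number of types, sampled independently. Permutation sampling and a growing number of blocks, both treated in \cite{CGGV} for weak signals, remain open at this level of precision. It would also be useful to identify $I(\theta)$ with the Hessian of the Bethe free energy of \cite{DKMZ}, as the formula of Appendix~\ref{a:bethe} suggests.

\appendix

\section{Proof of Proposition~\ref{prop:grad}}\label{a:grad}

\subsection{A low-degree divergence}
A \emph{system with budget $M$} has three kinds of vertices:
\begin{itemize}
\item between $n-M$ and $n$ \emph{free} vertices, with independent types of law $\pi_n$;
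\item at most $M$ \emph{pinned} vertices, with deterministic types;
\item $r$ \emph{roots}.
\end{itemize}
Given the types, all pairs are joined independently, with probabilities $W_n/n$. Polynomials are taken in all the edges and in the attributes of the free vertices. The \emph{environment} is the typed graph on the non-root vertices.

For a signed measure $\nu$ and a probability $p$ on $[K]^r$, put
\[
\E^\nu F=\sum_z\nu(z)\,\E[F\mid\text{root types }z,\text{ environment}]\ ,\qquad\|F\|_p^2=\E\big[\E^pF^2\big]\ .
\]
For $\nu\ll p$, define
\[
\chi_{n,D,M}(\nu|p)=\sup\ \|\E^\nu g\|/\|g\|_p\ .
\]
The supremum runs over the systems with budget $M$ and the polynomials $g$ of degree at most $D$, and $\|\cdot\|$ is the $L^2$ norm over the environment. Given sequences $D_n,M_n=o(n)$, put
\[
\chi(\nu|p)=\lim_{\ell\to\infty}\lim_n\chi_{n,D_n,M_n+\ell}(\nu|p)\ .
\]
We define $\chi^+\ge\chi$ in the same way, with degree $D_n+1$. The following properties are immediate from the definition and the Cauchy--Schwarz inequality.
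\begin{itemize}
\item $\chi(\nu|p)$ is a seminorm in $\nu$, and $\chi(\nu|p)^2\le\sum_z\nu(z)^2/p(z)$.
\item If $p\ge cp'$, then $\chi(\nu|p)^2\le\chi(\nu|p')^2/c$.
\item $\chi^2$ is jointly convex in $(\nu,p)$.
\end{itemize}

The next lemma shows that the bound defining $\chi$ survives when other vertices are integrated out.

\begin{lemma}\label{lem:pin}
Consider a system with budget $M_n+O(1)$. Let $g_1,\dots,g_{i_0}$ be polynomials of degree at most $D_n$, each of which may use $r'$ additional pinned vertices, where $i_0$ and $r'$ are fixed. Let $F$ be the sum of the $g_i$ after the edges at the additional vertices have been integrated out. Then, uniformly in the system and in the polynomials,
\[
\|\E^\nu F\|\le\chi(\nu|p)\|F\|_p+o(1)\sum_i\|g_i\|_p\ .
\]
\end{lemma}

\begin{proof}
Let $U=\E^\nu F/\|\E^\nu F\|$. Add $\ell$ groups of pinned vertices, each with $r'$ vertices of every type. Let $V_j$ be the orthogonal projection, for $\|\cdot\|_p$, of $(d\nu/dp)U$ on the polynomials of degree at most $D_n$ that use only the system and the first $j$ groups. By definition, $\|V_j\|_p\le\chi(\nu|p)+o(1)$. The increments of $V_j$ are orthogonal, so $\|V_{j+1}-V_j\|_p\le C/\sqrt\ell$ for some $j<\ell$.

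Place the additional vertices of each $g_i$ in group $j+1$. Then
\[
\|\E^\nu F\|=\sum_i\langle V_{j+1},g_i\rangle_p\le\sum_i\langle V_j,g_i\rangle_p+\frac C{\sqrt\ell}\sum_i\|g_i\|_p\ .
\]
Since $V_j$ does not involve group $j+1$, we have $\sum_i\langle V_j,g_i\rangle_p=\langle V_j,F\rangle_p$. We conclude by letting $n\to\infty$ and then $\ell\to\infty$.
\end{proof}

\begin{lemma}\label{lem:tensor}
\begin{enumerate}
\item[(i)] $\chi(\nu\otimes\nu'|p\otimes p')\le\chi(\nu|p)\,\chi(\nu'|p')$.
\item[(ii)] Let $p=\bigotimes_jp_j$ and $p_{-j}=\bigotimes_{l\ne j}p_l$. If each $\nu_j$ has total mass zero, then
\[
\chi\Big(\sum_j\nu_j\otimes p_{-j}\,\Big|\,p\Big)^2\le\sum_j\chi(\nu_j|p_j)^2\ .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ have norm one.

(i) Apply Lemma~\ref{lem:pin} to $F=\E^{\nu'}g$, the second group of roots serving as additional vertices. This gives $\|\E^{\nu\otimes\nu'}g\|\le\chi(\nu|p)\|F\|_p+o(1)$. Now fix the types of the first group and regard it as pinned. The definition of $\chi$ gives $\|F\|_p\le\chi(\nu'|p')+o(1)$.

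(ii) Apply Lemma~\ref{lem:pin} to $F_j=\E^{p_{-j}}g-\E^pg$. In the second term, copies of all the roots serve as additional vertices. Since $\nu_j$ has mass zero,
\[
\|\E^{\nu_j\otimes p_{-j}}g\|=\|\E^{\nu_j}F_j\|\le\chi(\nu_j|p_j)\|F_j\|_{p_j}+o(1)\ .
\]
The groups are independent given the environment, so the $F_j$ are orthogonal components of $g$. Hence $\sum_j\|F_j\|_{p_j}^2\le1$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\subsection{A chain rule that lowers the degree}
Give the $r$ roots types of law $p$, and let them have Galton--Watson offspring, listed in random order. The \emph{pattern} $\tau$ records the numbers $k_1,\dots,k_r$ of children and their attributes. Let $p(\tau)$ be its probability, and let $p_\tau$ be the conditional law of the types of the $k=\sum_ik_i$ children.

\begin{lemma}\label{lem:chain}
For probabilities $q\ll p$,
\[
1+\chi^+(q-p|p)^2\le\sum_\tau\frac{q(\tau)^2}{p(\tau)}\Big(1+\chi(q_\tau-p_\tau|p_\tau)^2\Big)\ .
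\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Functions of order $o(n)$.} Let $F$ be a function of the environment, of order $L=o(n)$ with respect to the free vertices. For a $k$-tuple $\bv$ of distinct free vertices, let $\E_\bv=\prod_{i\in\bv}\E_i$. Let $\hat\pi$ be the empirical law of the free types. We claim that
\begin{equation}\label{eq:low}
\avg_\bv\|F-\E_\bv F\|^2=o(1)\|F\|^2\ ,\qquad\big\||\hat\pi-\pi_n|\,F\big\|=o(1)\|F\|\ .
\end{equation}
The first bound follows from $\sum_i\|F-\E_iF\|^2\le L\|F\|^2$. For the second one, let $u$ be a centered function of the type and write
\[
\sum_iu(z_i)F=\sum_iu(z_i)(F-\E_iF)+\sum_S\sum_{i\notin S}u(z_i)F_S\ .
\]
The first sum has norm at most $C\sqrt{nL}\,\|F\|$. In the second sum, $u(z_i)F_S$ is a Hoeffding component on $S\cup\{i\}$, and each such set arises at most $L+1$ times. Its norm is thus at most $C\sqrt{n(L+1)}\,\|F\|$.

\medskip\noindent\textbf{Step 2: Conditioning on the neighbors.} Let $\deg g\le D_n+1$ and $\|g\|_p=1$. The function $U=\E^{q-p}g/\|\E^{q-p}g\|$ has order at most $2D_n+2$.

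Consider the event that the roots have disjoint neighborhoods, made of at most $k_0$ free vertices in total. Given the root types and the environment, its complement has probability at most $\epsilon(k_0)+o(1)$, where $\epsilon(k_0)\to0$ as $k_0\to\infty$. The complement thus contributes at most $C\sqrt{\epsilon(k_0)}+o(1)$ to $\E[U\E^{q-p}g]$.

On the event, the neighborhoods are described by a pattern $\tau$ and a tuple $\bv$, up to $\prod_ik_i!$ orderings. Let $g_{\tau,\bv}$ be obtained from $g$ by fixing accordingly the edges at the roots and the attributes of $\bv$. We regard it as a polynomial on the system whose roots are $\bv$.

Given root types $z$ and the environment, take the probability of this configuration, multiply it by the number of tuples, and divide it by $\prod_ik_i!$. The result is $w_{z,\tau}(z_\bv)\Upsilon$, where $w_{z,\tau}(b)\,\pi_n^{\otimes k}(b)$ is the Galton--Watson probability of $(\tau,b)$ given $z$. The factor $\Upsilon$ compares the probability of the absent edges with $\prod_ie^{-d_{z_i}}$, and
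\[
|\Upsilon-1|\le o(1)+C|\hat\pi-\pi_n|\ .
\]
Applying the second bound of \eqref{eq:low} to $g_{\tau,\bv}\,w_{z,\tau}^{1/2}$, we may replace $\Upsilon$ by $1$. This gives
\begin{equation}\label{eq:normbudget}
\sum_{\tau:k\le k_0}p(\tau)\avg_\bv\|g_{\tau,\bv}\|^2_{p_\tau}\le1+o(1)\ .
\end{equation}
By the first bound of \eqref{eq:low}, we may also replace $U$ by $\E_\bv U$, which has norm at most one. Hence
\begin{equation}\label{eq:linear}
\|\E^{q-p}g\|\le\sum_{\tau:k\le k_0}\avg_\bv\big\|q(\tau)\E^{q_\tau}g_{\tau,\bv}-p(\tau)\E^{p_\tau}g_{\tau,\bv}\big\|+C\sqrt{\epsilon(k_0)}+o(1)\ .
\end{equation}

\medskip\noindent\textbf{Step 3: Lowering the degree.} Let $g_0$ collect the monomials of $g$ that contain no edge at a root. The roots are isolated with conditional probability bounded away from zero, so $\|g_0\|\le C$. On the support of $p_\tau$, we have $g_{\tau,\bv}=g_0+g_1$, where $g_1$ has degree at most $D_n$. By \eqref{eq:low},
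\[
\avg_\bv\|g_0-\E^{p_\tau}g_0\|^2_{p_\tau}\le C\avg_\bv\|g_0-\E_\bv g_0\|^2=o(1)\ .
\]
Apply Lemma~\ref{lem:pin} to $g_1-\E^{p_\tau}g_1$, and write $\chi_\tau=\chi(q_\tau-p_\tau|p_\tau)$. Up to errors whose average over $\bv$ is $o(1)$, the summand in \eqref{eq:linear} is at most
\[
|q(\tau)-p(\tau)|\,\|\E^{p_\tau}g_{\tau,\bv}\|+q(\tau)\chi_\tau\|g_{\tau,\bv}-\E^{p_\tau}g_{\tau,\bv}\|_{p_\tau}\ .
\]
The squares of these two norms add up to $\|g_{\tau,\bv}\|_{p_\tau}^2$. We use the Cauchy--Schwarz inequality and \eqref{eq:normbudget}, and let $k_0\to\infty$, to obtain
\[
\chi^+(q-p|p)^2\le\sum_\tau\frac{(q(\tau)-p(\tau))^2+q(\tau)^2\chi_\tau^2}{p(\tau)}\ .\qedhere
\]
\end{proof}

\subsection{Induction on the degree}
Let $y$ be the observed truncation at depth $t$ of a branch, with children in random order. Let $p_y^a$ be the law under $P^a$ of the types at depth $t$ given $y$. These $K$ laws are within constant factors of each other, uniformly in $t$ and $y$. Define
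\[
\delta(y)=\max_{a,b,c}\chi(p_y^b-p_y^c|p_y^a)\le C\ ,\qquad\Delta_t=\max_aE^a[\delta(y)^2]\ .
\]
We define $\Delta_t^+$ in the same way from $\chi^+$.

Given truncations $y_1,\dots,y_L$ and a signed measure $\beta$ on $[K]^L$, write $p^\beta=\sum_x\beta(x)\bigotimes_jp_{y_j}^{x_j}$. Let $\gamma$ be a probability on $[K]^L$. If all marginals of $\beta$ on fewer than $l$ coordinates vanish, including its total mass, then
\begin{equation}\label{eq:higher}
\chi(p^\beta|p^\gamma)\le C^L|\beta|_1\sum_{|S|=l}\ \prod_{j\in S}\delta(y_j)\ .
\end{equation}
Indeed, write $p_{y_j}^{x_j}=p_{y_j}^1+(p_{y_j}^{x_j}-p_{y_j}^1)$ and expand. The terms with fewer than $l$ differences cancel. The others are bounded by Lemma~\ref{lem:tensor}(i), since $p^\gamma\ge C^{-L}\bigotimes_jp_{y_j}^1$.

\begin{lemma}\label{lem:recursion}
For all $s$ and $t$,
\[
\Delta_t^+\le C\sigma_s\Delta_t+C_s\Delta_t^2+\epsilon_{s,t}\ ,
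\]
where $\epsilon_{s,t}\to0$ as $t\to\infty$. The constant $C$ depends only on $\theta$, and $C_s$ only on $\theta$ and $s$. The errors $\epsilon_{s,t}$ do not depend on $(D_n,M_n)$.
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to bound $E^a[\chi^+(p_y^b-p_y^a|p_y^a)^2]$. Let $y'$ be the observed truncation at depth $s+1+t$. We apply Lemma~\ref{lem:chain} $s+1$ times, using $\chi\le\chi^+$, and get
\[
E^a\big[\chi^+(p_y^b-p_y^a|p_y^a)^2\big]\le E^a\Big[\Big(\frac{P^b(y'|y)}{P^a(y'|y)}-1\Big)^2\Big]+C\,E^a\big[\chi(p_{y'}^b-p_{y'}^a|p_{y'}^a)^2\big]\ .
\]
The ratios $P^b(y)/P^a(y)$ form a martingale in $t$, bounded away from $0$ and $\infty$. So the first term vanishes as $t\to\infty$.

For the second term, let $y_1,\dots,y_L$ be the branches of $y'$ rooted at depth $s+1$. They have depth $t$. Let $\gamma^a$ be the law under $P^a$, given $y'$, of the types $x_1,\dots,x_L$ of their parents, so that $p_{y'}^a=p^{\gamma^a}$. Let $\beta_j$ be the $j$-th marginal of $\gamma^b-\gamma^a$, and let $\gamma^a_{-j}$ be the marginal of $\gamma^a$ on the other coordinates. We decompose
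\[
\gamma^b-\gamma^a=\beta'+\beta''\ ,\qquad\beta'=\sum_j\beta_j\otimes\gamma^a_{-j}\ .
\]

\emph{The remainder.} The total mass and the one-dimensional marginals of $\beta''$ vanish, and $|\beta''|_1\le2+2L$. Given $L$ and the types of the parents, the $y_j$ are independent. Moreover, $L$ has all exponential moments. So \eqref{eq:higher} with $l=2$ gives $E^a[\chi(p^{\beta''}|p^{\gamma^a})^2]\le C_s\Delta_t^2$.

\emph{The linear part.} Let $\nu_j=\sum_c\beta_j(c)p^c_{y_j}$. By convexity and Lemma~\ref{lem:tensor}(ii),
\[
\chi(p^{\beta'}|p^{\gamma^a})^2\le\sum_x\gamma^a(x)\sum_j\chi(\nu_j|p_{y_j}^{x_j})^2\ .
\]
Extend the notation $P^\mu$ and $p_y^\mu$ to a branch whose root type has law $\mu$. Let $\tilde\alpha_j^a$ be the posterior law under $P^a$ of the type of the parent of branch $j$, computed from $y'$ with this branch deleted. By Bayes' formula, $\nu_j=p_{y_j}^{\mu}-p_{y_j}^{\mu'}$, where
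\[
\mu(c)\propto(\tilde\alpha_j^bW)_c\,\pi_c\ ,\qquad\mu'(c)\propto(\tilde\alpha_j^aW)_c\,\pi_c\ .
\]
Both laws lie in the convex hull of $\mu_1,\dots,\mu_K$. Hence $\mu-\mu'=\sum_c\lambda_c\mu_c$ for some $\lambda$ with $|\lambda|\le C|(\tilde\alpha_j^b-\tilde\alpha_j^a)W|$, and
\[
\nu_j=\sum_c\lambda_c\frac{P^c(y_j)}{P^\mu(y_j)}\big(p_{y_j}^c-p_{y_j}^{\mu'}\big)\ .
\]
It follows that $\chi(\nu_j|p_{y_j}^{x_j})\le C|(\tilde\alpha_j^b-\tilde\alpha_j^a)W|\,\delta(y_j)$. Mecke's formula, applied to the children of the vertices at depth $s$, now gives
\[
E^a\big[\chi(p^{\beta'}|p^{\gamma^a})^2\big]\le C\Delta_t\,E^a\sum_{u\text{ at depth }s}\big|(\alpha_{u,y'}^b-\alpha_{u,y'}^a)W\big|^2\ .
\]
Here $\alpha^a_{u,y'}$ is the posterior law of $z_u$ given $y'$. It converges to $\alpha_u^a$ as $t\to\infty$, so the last expectation is asymptotically at most $\sigma_s$.
\end{proof}

\begin{lemma}\label{lem:induction}
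If $\theta$ is stable, $D_n=o(n)$ and $M_n=0$, then $\Delta_t\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Choose $s$ with $C\sigma_s\le1/4$. Take any $\eta>0$ with $C_s\eta\le1/4$, and any $t$ with $\epsilon_{s,t}\le\eta/4$. By Lemma~\ref{lem:recursion}, for all sequences of degrees and budgets that are $o(n)$,
\begin{equation}\label{eq:trap}
\Delta_t\le\eta\quad\Longrightarrow\quad\Delta_t^+\le3\eta/4\ .
\end{equation}
Take $\ell_n\to\infty$ with $\ell_n(D_n+1)=o(n)$. For $0\le k\le D_n$, let $u_{n,k}$ be the value of $\Delta_t$ computed with $\chi_{n,k,\ell_n(D_n+1-k)}$ in place of $\chi$. Then $u_{n,0}=0$ and $\Delta_t\le\lim_nu_{n,D_n}$.

Suppose that this limit exceeds $\eta$. Then we can choose $k_n<D_n$ with $u_{n,k_n}\le\eta<u_{n,k_n+1}$. Consider the degrees $k_n$ and the budgets $\ell_n(D_n-k_n)$. Limits commute with the expectation over $y$, because $y$ is discrete and $\delta$ is bounded. For these sequences, we thus have $\Delta_t\le\eta\le\Delta_t^+$, which contradicts \eqref{eq:trap}.
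\end{proof}

\subsection{Conclusion}
For a bounded function $\xi$ of the typed tree up to a finite depth, define $\xi(G,1)$ by exploring $G$ from vertex $1$ to this depth. We set it to zero if the exploration finds a cycle. Such a $\xi$ can be approximated in $L^4(\Lambda)$ by elements of $\cP^\bullet$, by Lemma~\ref{lem:calculus}(i). H\"older's inequality, local convergence, and Lemmas~\ref{lem:moments} and~\ref{lem:rooted} then extend \eqref{eq:weak} to these functions, when they are centered.

Let $\zeta$ be a function of the typed tree up to depth $s$, with $|\zeta|\le1$. Let $y'$ be the observed truncation of $T$ at depth $s+1+t$. Let $h(y')$ be finitely supported, with $|h|\le1$. We take $\xi=h(y')(\zeta-\E[\zeta|y'])$.

We condition on $y'$ and on the tuple $\bv$ of explored vertices, exactly as in Step 2 of Lemma~\ref{lem:chain}. The explored vertices at maximal depth become the roots of a system. The absent edges at the other explored vertices give a factor $\Upsilon$, which \eqref{eq:low} removes. By Lemma~\ref{lem:rooted}(ii), $U_n$ may be replaced by a function of the environment, bounded in $L^2$. Let $p_{y'}$ be the law under $\Lambda$ of the types of the new roots given $y'$, and let
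\[
\nu_{y'}(b)=\E\big[(\zeta-\E[\zeta|y'])\1\{\text{these types equal }b\}\ \big|\ y'\big]\ .
\]
The analogues of \eqref{eq:normbudget} and \eqref{eq:linear} are
\[
\sum_{y':h(y')\neq0}\Lambda(y')\avg_\bv\|g_{y',\bv}\|_{p_{y'}}^2\le C\ ,\qquad
|\E[g_nU_n\xi(G,1)]|\le C\sum_{y':h(y')\neq0}\Lambda(y')\avg_\bv\|\E^{\nu_{y'}}g_{y',\bv}\|+o(1)\ ,
\]
where $C$ depends only on the $L^2$ bounds for $g_n$ and $U_n$.

The measure $\nu_{y'}$ has the form $p^\beta$, with $\beta$ of mass zero and $|\beta|_1\le2$. The Cauchy--Schwarz inequality and \eqref{eq:higher} with $l=1$ give
\[
\Big|\int\psi\,h\,(\zeta-\E[\zeta|y'])\,d\Lambda\Big|\le C_s\sqrt{\Delta_t}\ .
\]
By dominated convergence, this holds for every observable $h$ of depth at most $s+1+t$ with $|h|\le1$. Fix $h$ and let $t\to\infty$. By Lemma~\ref{lem:induction}, $\psi$ is orthogonal to $h(\zeta-\E[\zeta|\cO])$, where $\cO$ is the whole observed tree. These functions span a dense subspace of the orthogonal complement of the observable functions. Hence $\psi$ is observable. \qed

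\section{Proof of Proposition~\ref{prop:bethe}}\label{a:bethe}

\subsection{Local statistics}
Let $\cA$ be the class of vertex or edge functions that depend on a ball of finite radius and grow at most exponentially with its size. Balls have all exponential moments. So these functions lie in every $L^p$ with $p<\infty$, and $\cA$ is stable under the operations used below. For a vertex function $u$, define
\[
\cT u(T')=\int\big[u(T\oplus T')-u(T)\big]W_{z_oz_{o'}}\,\Lambda(dT)\ .
\]
The operator $\cT$ lowers the depth by one and kills the functions of depth zero. By \eqref{eq:mecke}, its adjoint is
\[
\cT^*\psi(T)=\sum_c\psi(T_c)-\E\Big[\sum_c\psi(T_c)\Bigm|z_o\Big]\ .
\]
This is a compensated Poisson sum, so $\cT$ is bounded on $L^2(\Lambda)$. For an edge function $u$, define its marginal
\[
\bar u(T)=\int\big[u(T,T')+u(T',T)\big]W_{z_oz_{o'}}\,\Lambda(dT')\ ,\qquad\text{so that }\|\bar u\|\le C\|u\|\ .
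\]

We write $X(u)$ for the sum of $u$ over all vertices, or over all directed edges if $u$ is an edge function. Thus $X(N_H^\bullet)=N_H$, and an edge function $u$ has the same sum as the vertex function $\sum_cu(T\setminus T_c,T_c)$.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item[(i)] For $p<\infty$, rooted counts of depth at most $m$ span a dense subspace of the functions of depth $m$ in $L^p(\Lambda)$. The same holds for observed counts and observable functions.
\item[(ii)] The map $X$ extends to $\cA$, with values of finite energy. The gradients of $X(u)$ are the changes in the sum caused by adding the root or the edge. If $u$ is observable, then $X(u)\in\cH_\obs$.
\item[(iii)] For a vertex function $u\in\cA$, we have $X(u)=\nabla^*u+X(\cT u)$. For an edge function $u\in\cA$, we have $X(u)=\nabla_e^*u+X(\bar u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $m$. A function of depth $m$ depends on the root and on the numbers of children with each possible truncation at depth $m-1$. These numbers have exponential moments, so polynomials in finitely many of them are dense. Such polynomials are spanned by the sums of $\prod_ih_i(T_{c_i})$ over distinct children, where the $h_i$ are indicators. We approximate each $h_i$ by rooted counts and use H\"older's inequality. The resulting sums are again rooted counts.

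(ii) For $u\in\cP^\bullet$ of depth $m$, and with $B_m$ the ball of radius $m$ around the root,
\[
\nabla X(u)(T)=\sum_{v\in B_m}u(T,v)-\sum_{v\in B_m\setminus\{o\}}u(T-o,v)\ .
\]
By the Cauchy--Schwarz inequality and mass transport, the first sum has norm at most $C_m\|u\|_{L^4}$. The second one is a Poisson sum, over the children, of terms of the same kind. So $\|\nabla X(u)\|\le C_m\|u\|_{L^4}$, and (ii) follows from (i).

(iii) Let $u=N_H^\bullet$, and let $H_c$ be the subtrees of the children of its root. Then $\cT u=\sum_c\frac{\omega(H)}{\omega(H_c)}N^\bullet_{H_c}$. By \eqref{eq:coef}, the coefficient of $X(u-\cT u)$ on $J$ is $\omega(H)/\omega(J)$ times the number of embeddings of $J$ in $H$ that cover the root. This is the coefficient of $\nabla^*u$.

Similarly, for $u=N_H^\bullet\otimes N_{H'}^\bullet$, the coefficients of $X(u)-X(\bar u)$ count the embeddings in $H\oplus H'$ that cover the joining edge. They are those of $\nabla_e^*u$. The general case follows from (i), since $\|\cT u\|_{L^4}\le C\|u\|_{L^8}$ by \eqref{eq:mecke}.
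\end{proof}

We call the elements $X(u)$, $u\in\cA$, \emph{local statistics}. Two local statistics that agree on all finite trees have the same gradient, so they are equal in $\cH$.

\subsection{The Bethe projection}
For $-1\le r\le m$, let $[T]_{r,m}$ be the truncation of $T$ at depth $m$, with types kept up to depth $r$ and only attributes below. Thus $[T]_{-1,m}$ is observable. Fix $0\le r\le m$ and consider four conditional expectations:
\begin{itemize}
\item $\Pi_v$, under $\Lambda$, given the \emph{vertex state} $[T]_{r,m+1}$;
\item $\Pi_e$, under $\Lambda_e$, given the \emph{edge state} $([T]_{r,m},[T']_{r,m})$;
\item $\Pi_h$, under $\Lambda_e$, given $([T]_{r,m},[T']_{r-1,m})$;
\item $\Pi_h'$, under $\Lambda_e$, given $([T]_{r-1,m},[T']_{r,m})$.
\end{itemize}
Let $\cK$ be the span of the $X(u)$, where $u\in\cA$ is a function of the vertex state or of the edge state. Put $\Pi=\Pi_e-\Pi_h-\Pi_h'$. For a local statistic $Z$, define
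\[
BZ=X(\Pi_v\nabla Z)+\tfrac12X(\Pi\nabla_eZ)\ \in\cK\ .
\]

\begin{lemma}\label{lem:projection}
For any local statistic $Z$, the difference $Z-BZ$ is orthogonal to $\cK$.
\end{lemma}

\begin{proof}
\textbf{Step 1: $B$ fixes $\cK$.} Let $\Phi=X(u)+\frac12X(u')$, where $u$ is a function of the vertex state and $u'$ is a symmetric function of the edge state. When $T$ and $T'$ are joined, let $\Xi(T,T')$ be the change in the terms of $\Phi$ located in $T'$. It depends on $T$ only through $[T]_{r-1,m}$. We have
\[
\nabla\Phi(T)=u(T)+\sum_c(u'+\Xi)(T\setminus T_c,T_c)\ ,\qquad\nabla_e\Phi(T,T')=u'(T,T')+\Xi(T,T')+\Xi(T',T)\ .
\]
The vertex state consists of $z_o$ and of the $[T_c]_{r-1,m}$. For each child $c$, it determines $[T\setminus T_c]_{r,m}$. Given this state, $T_c$ has the conditional law used in $\Pi_h$. Hence
\[
X(\Pi_v\nabla\Phi)=X(u)+X(\Pi_hu')+X(\Pi_h\Xi)\ .
\]
Under $\Lambda_e$, the two trees are independent given the type of the root of $T'$. Therefore $\Pi_e\Xi=\Pi_h'\Xi$, that is, $\Pi\Xi=-\Pi_h\Xi$. Since $X$ is unchanged when the two arguments of an edge function are swapped,
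\[
\tfrac12X(\Pi\nabla_e\Phi)=\tfrac12X(u')-X(\Pi_hu')-X(\Pi_h\Xi)\ .
\]
Adding the two identities gives $B\Phi=\Phi$.

\medskip\noindent\textbf{Step 2: The adjoint of $B$.} Fix $\Phi\in\cK$. If $u$ is a vertex function of depth $m+1$, Lemma~\ref{lem:calculus}(iii) gives $X(u)=\nabla^*\sum_{k\le m+1}\cT^ku$. Hence
\[
\langle X(u),\Phi\rangle=\int u\,e\,d\Lambda\ ,\qquad\text{with }e=\sum_{k\le m+1}(\cT^*)^k\nabla\Phi\in\cA\ .
\]
For an edge function $u$ of depth $m$, \eqref{eq:mecke} then gives $\langle X(u),\Phi\rangle=\int u\,e^\oplus d\Lambda_e$, where $e^\oplus(T,T')=e(T\oplus T')$. So $\langle BZ,\Phi\rangle=\langle Z,\Phi^*\rangle$ for all local statistics $Z$, with
\[
\Phi^*=\nabla^*\Pi_ve+\tfrac12\nabla_e^*\Pi e^\oplus\ .
\]
The operator $\cT$ preserves the functions of the vertex state, and the marginal of a function of the edge state is a function of the vertex state. By Lemma~\ref{lem:calculus}(iii), $\Phi^*\in\cK$. By Step 1, $\Phi^*-\Phi$ is orthogonal to $\cK$, so it vanishes. Thus $\langle BZ,\Phi\rangle=\langle Z,\Phi\rangle$.
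\end{proof}

\subsection{Removing a small dependence on the types}
A function with a small norm can have a large sum $X(u)$ when its depth is large. The next lemma shows that this sum is nevertheless close to an observable one, uniformly in the depth.

\begin{lemma}\label{lem:simulate}
Let $\rho>1$, and let $u\in\cA$ be a function of the vertex state or of the edge state. Then $\dist_\rho(X(u),\cP_\obs)\le C_{r,\rho}\|u\|$, where $C_{r,\rho}$ does not depend on $m$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Reduction to the type of the root.} By Lemma~\ref{lem:calculus}(iii) and \eqref{eq:smooth}, we may replace an edge function by its marginal, and a vertex function $u$ by $\cT u$. Each replacement costs at most $C_\rho\|u\|$ and multiplies the norm by at most $C$. After $r$ applications of $\cT$, we reach a function $u_0$ of $z_o$ and of the observed tree. One more application gives
\[
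\cT u_0(T')=\sum_aW_{az_{o'}}f_a(T')\ ,\qquad f_a(T')=\pi_a\,\E\big[u_0(T\oplus T')-u_0(T)\ \big|\ z_o=a\big]\ ,
\]
where the expectation is over $T$. Each $f_a$ is observable. Moreover, $W_{az_{o'}}f_a=\cT(\1\{z_o=a\}u_0)$, so that $\|f_a\|\le C\|u_0\|$. It thus suffices to prove that, for any type $a$ and any observable $f\in\cA$,
\begin{equation}\label{eq:sim}
\dist_\rho\big(X(\1\{z_o=a\}f),\cP_\obs\big)\le C_\rho\|f\|\ .
\end{equation}
By Lemma~\ref{lem:calculus}, we may assume that $f$ is a combination of rooted observed counts.

\medskip\noindent\textbf{Step 2: Estimating the type from new vertices.} Sample $G$ under $\theta$, and add $\lfloor(\rho-1)n\rfloor$ new vertices with the same edge probabilities. For $i\in[n]$, let $Q(i)$ be the combination $Q_a$ of \eqref{eq:Q} rooted at $i$, in which a tree $H$ is weighted by $(\rho-1)^{1-|H|}$ and its non-root vertices must be new.

Given $G$, the variable $Q(i)$ has mean $\1\{z_i=a\}+O(1/n)$ and variance $O(1)$. For $i\neq j$, the covariance of $Q(i)$ and $Q(j)$ is $O(1/n)$, because it comes from pairs of trees whose union connects $i$ to $j$. These constants do not depend on $f$. Therefore
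\[
\E\Big[\Big(\sum_{i\in[n]}f(G,i)\1\{z_i=a\}-\sum_{i\in[n]}f(G,i)Q(i)\Big)^2\Big]\le C_\rho\,n\big(\|f\|^2+o(1)\big)\ .
\]
Average both sums over all relabelings of the enlarged graph, which can only decrease the left-hand side. They become combinations of tree counts with converging coefficients. The first one converges to $R_\rho X(\1\{z_o=a\}f)$, and the second one involves only observed trees. By Lemma~\ref{lem:moments} at $(\pi,\rho W)$, the difference of the two limits has norm at most $C_\rho\|f\|$ once a multiple of $N_\circ$ is subtracted. Since $N_\circ$ is observable, \eqref{eq:scale} gives \eqref{eq:sim}.
\end{proof}

\subsection{Conclusion}
Fix $\rho>1$, $r\ge1$ and $\eta>0$. Choose $Z\in\cP$ with $\|\nabla(Z-\phi)\|\le\eta$. The functions $\nabla\phi$ and $\nabla_e\phi$ are observable. So there are $m\ge r$ and bounded observable functions $u,u'$ of depth $m$ with $\|\nabla Z-u\|\le2\eta$ and $\|\nabla_eZ-u'\|\le2\eta$. We have $\Pi_vu=u$ and $\Pi u'=-u'$, whence
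\[
BZ=X(u)-\tfrac12X(u')+X\big(\Pi_v(\nabla Z-u)\big)+\tfrac12X\big(\Pi(\nabla_eZ-u')\big)\ .
\]
The first two terms lie in $\cH_\obs$. Lemma~\ref{lem:simulate}, applied to the last two, gives $\dist_\rho(BZ,\cP_\obs)\le C_{r,\rho}\,\eta$.

Let $\phi_r$ keep the coefficients of $\phi$ on the trees with at most $r$ vertices. It is a combination of counts of such trees, so $\phi_r\in\cK$. By Lemma~\ref{lem:projection}, $\|Z-BZ\|\le\|Z-\phi_r\|\le\eta+\|\phi-\phi_r\|$. Altogether,
\[
\dist_\rho(\phi,\cP_\obs)\le(C_{r,\rho}+2)\,\eta+\|\phi-\phi_r\|\ .
\]
We let $\eta\to0$ and then $r\to\infty$. \qed

\section{Proofs of technical lemmas}\label{a:tech}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For $S\in\cP$ and $\rho>0$, let $I_\rho(S)=\sup_{Z\in\cP_\obs}\langle Z,S\rangle^2/\|Z\|_\rho^2$. This quantity is finite and nondecreasing in $\rho$. Moreover, $I_1(S)$ is the squared norm of the projection of $S$ on $\cH_\obs$.

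If $\phi\in\cH_\obs^+$, then $\langle\phi,S\rangle^2\le I_\rho(S)\|\phi\|^2$ for all $\rho>1$. Suppose that $\rho\mapsto I_\rho(S)$ is continuous at $1$ for every $S$ with rational coefficients. By density, $\langle\phi,S\rangle^2\le I_1(S)\|\phi\|^2$ then holds for all $S\in\cH$. So $\phi$ is orthogonal to $\cH_\obs^\perp$, and $\theta$ is regular.

By \eqref{eq:scale}, the same criterion at $(\pi,\rho_0W)$ asks for continuity at $\rho_0$. Countably many monotone functions have only countably many discontinuities.
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:moments} and~\ref{lem:rooted}]
Expand a product of variables $\Psi_n$ and $\Psi_n^1$ as a sum over collections of trees. A collection has zero expectation if some edge is covered exactly once, or if some centered one-vertex tree meets no other tree. Otherwise, its expectation is $O(n^{-e})$, where $e$ is the number of edges of the union.

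Sum over the labels of the vertices. A component of the union that contains a prescribed vertex contributes $O(1)$. Any other component contributes $O(n)$ and contains at least two trees. Each unrooted tree carries a factor $n^{-1/2}$. In the limit, there remain only the collections in which the unrooted trees coincide in pairs, the pairs being disjoint from each other and from the rooted trees.

A pair with coefficients $\widehat Z$ and $\widehat{Z'}$ contributes $\langle Z,Z'\rangle-\langle Z,N_\circ\rangle\langle Z',N_\circ\rangle$. Two trees from the same factor cannot be paired. This is the diagram formula for Wick products, which proves the convergence in moments. The same count shows that $\Psi_n^1(\xi;Z_2,\dots,Z_k)-\Psi_n^1(\xi)U_n\to0$ in $L^2$. It also proves Lemma~\ref{lem:rooted}(ii), once the given set of vertices is contracted to one prescribed vertex.

Finally, expand $N_H(G)$ by writing each edge indicator as its conditional mean plus a centered term. Do the same with the type indicator of each vertex that meets no centered edge. The terms with $j$ connected centered pieces have $L^p$ norm $O(n^{1-j/2})$. Those with $j=1$ sum to $\sqrt n\,(\Psi_n(N_H)+o(1))$, by \eqref{eq:coef}. For a rooted count, each centered piece that avoids the root costs a factor $n^{-1/2}$. Hence $\xi(G,1)-\Psi_n^1(\xi)\to0$ in $L^p$ for centered $\xi$.
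\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Draw $x$ uniformly in $[K]$, and a branch from $P^x$ at the parameter $(\pi,\rho W)$. Let $\cO$ be the observed tree, let $e_x$ be the indicator vector of $x$, and put $M(\rho)=\E|\E[e_x|\cO]|^2$.

In the branch at $(1+\epsilon)\rho$, declare each non-root vertex new, independently with probability $\epsilon/(1+\epsilon)$. The component of the root among the other vertices, which we call the old tree, is a branch at $\rho$. The marks carry no information on $x$. Hence
\[
M((1+\epsilon)\rho)-M(\rho)=\E\big|\E[e_x|\cO']-\E[e_x|\cO]\big|^2\ ,
\]
where $\cO'$ is the marked observed tree and $\cO$ is the observed old tree. So $M$ is monotone, and it is differentiable at almost every $\rho$. Fix such a $\rho$.

For a vertex $u$ of the old tree, define the matrix $\Xi_u$ and the vector $\zeta_u$ by
\[
\Xi_u(a,b)=\mathrm{Cov}\big(\1\{x=a\},W_{z_ub}\ \big|\ \cO\big)\ ,\qquad\zeta_u(b)=\frac1{\epsilon\rho\pi_b}\sum_{c\text{ new child of }u}Q_b(T_c)\ .
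\]
Here $Q_b$ satisfies \eqref{eq:Q} at $(1+\epsilon)\rho$. It is obtained by rescaling fixed coefficients, so its second moment is bounded. Given $x$ and the typed old tree, the $\zeta_u$ are independent, with means $(W_{z_ub})_b$ and variances at most $C/\epsilon$.

Let $V=\sum_u\Xi_u\zeta_u$ and $a_s=\E\sum_u|\Xi_u|^2$, where the sums run over the depths at most $s$. Then $V$ is $\cO'$-measurable, and
\[
\E\big[(e_x-\E[e_x|\cO])^{\mathsf T}V\big]=a_s\ ,\qquad\E|V|^2\le Ca_s/\epsilon+C_s\ .
\]
By the Cauchy--Schwarz inequality, $M((1+\epsilon)\rho)-M(\rho)\ge a_s^2/(Ca_s/\epsilon+C_s)$. Letting $\epsilon\to0$ gives $a_s\le C\rho M'(\rho)$ for all $s$.

Row $a$ of $\Xi_u$ equals $\PP(x=a|\cO)(\alpha_u^a-\bar\alpha_u)W$, where $\bar\alpha_u$ is the law of $z_u$ given $\cO$. The probabilities $\PP(x=a|\cO)$ are bounded away from zero. Therefore $\sum_s\sigma_s<\infty$.
\end{proof}

\section{Proofs of the results of Section~\ref{s:main}}\label{a:cons}

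\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $x_n$ be the likelihood ratio of $G$. We integrate over the edges given the types, and apply the law of large numbers to the types. This gives
\[
\E[x_n^2]\to\exp\Big(\sum_a\frac{h_a^2}{\pi_a}+\frac12\sum_{a,b}\pi_a\pi_b\frac{h_{ab}^2}{W_{ab}}\Big)=e^{\|S_h\|^2}\ .
\]
Under the alternative, disjoint trees are independent, and a centered edge has conditional mean $h_{ab}n^{-3/2}$. In \eqref{eq:Psi}, the trees with $j\ge1$ edges thus contribute $O(n^{(1-j)/2})$ to the mean. Only single vertices and single edges remain, and
\[
\E[x_n\Psi_n(Z_1,\dots,Z_k)]\to\prod_l\langle Z_l,S_h\rangle\ .
\]
Since $S_h$ is orthogonal to $N_\circ$, the variables $x_n$ have limit $\exp(\Gamma(S_h)-\|S_h\|^2/2)$. Conditioning on $\Gamma(\cH_\obs)$ or on $\Gamma(\cH_\obs^+)$ replaces $S_h$ by its projection. We conclude with Theorem~\ref{thm:main}. The case of a prior follows by linearity.
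\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The first part is Theorem~\ref{thm:main} with $x=\Gamma(Z)$.

\emph{Positivity.} Fix the $Q_b$ of \eqref{eq:Q} at $\theta$. For a nearby parameter $\tilde\theta=(\tilde\pi,\tilde W)$, let $\lambda_b(a)$ be the image of $\E_{\tilde\theta}[Q_b|z_o=a]$ under $t\mapsto3t^2-2t^3$. Then $\lambda_b(a)=\1\{a=b\}+O(|\tilde\theta-\theta|^2)$. By gluing trees, the functions
\[
\sum_a\tilde\pi_a\lambda_b(a)\qquad\text{and}\qquad\sum_{a,a'}\tilde\pi_a\tilde\pi_{a'}\tilde W_{aa'}\lambda_b(a)\lambda_{b'}(a')
\]
are fixed linear combinations of densities of observed trees. At $\theta$, they have the same differentials as $\pi_b$ and $\pi_b\pi_{b'}W_{bb'}$. If $h^{\mathsf T}Ih=0$, these differentials vanish on $h$, so $h=0$.

\emph{Upper bound.} For any $\eta>0$, there is $Z\in\cP_\obs$ with $\langle Z,S_h\rangle=c^{\mathsf T}h$ for all $h$ and $\|Z\|^2\le c^{\mathsf T}I^{-1}c+\eta$. Take $f=c^{\mathsf T}\theta+(Z(G)-\E_\theta[Z(G)])/n$. Uniformly over $|h|\le L$, its bias is $O(1/n)$ and its variance is at most $(\|Z\|^2+o(1))/n$.

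\emph{Lower bound.} We follow the proof of the van Trees inequality. We may assume that $c$ does not vanish on all directions. Let $h=I^{-1}c/(c^{\mathsf T}I^{-1}c)$, and consider the parameters $\theta+th/\sqrt n$ with $|t|\le L'$. For a polynomial $f$ of degree at most $D$, put $\hat t=\sqrt n(f-c^{\mathsf T}\theta)$ and $b(t)=\E_t[\hat t]-t$.

Along any bounded sequence $t_n$, the score of $G$ with respect to $t$ is $\Psi_n(S_h)+o(1)$ in $L^2$. By Theorem~\ref{thm:main}, uniformly in $t$ and $f$,
\[
(1+b'(t))^2\le\big(h^{\mathsf T}Ih+o(1)\big)\mathrm{Var}_t(\hat t)\ .
\]
Let $q$ be a smooth probability density on $[-L',L']$ that vanishes at the endpoints, with $\int q'^2/q\le C/L'^2$. Integration by parts and the Cauchy--Schwarz inequality give
\[
1=\int q\,(1+b')+\int q'\,b\le\Big(h^{\mathsf T}Ih+\frac C{L'^2}+o(1)\Big)^{1/2}\Big(\int q(t)\,\E_t[(\hat t-t)^2]\,dt\Big)^{1/2}\ .
\]
Since $h^{\mathsf T}Ih=1/(c^{\mathsf T}I^{-1}c)$, the result follows as $L'\to\infty$.
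\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Take $\pi$ uniform and $d=8000$, so that $d>16K\log K$. For $u\in[0,3/4]$ and small $\epsilon>0$, let
\[
W_{ab}(u)=(1+\epsilon a)(1+\epsilon b)\,d\,\Big(1+u\,\frac{1-K\1\{a=b\}}{K-1}\Big)\ .
\]
The expected degrees are distinct, so \texttt{C-Types} holds. The direction $h_0=(0,\partial_uW)$ does not depend on $u$. All constants below are uniform in $u$ and $\epsilon$.

\medskip\noindent\textbf{Step 1: An unrestricted test.} Let $\Phi$ be the smallest number of monochromatic edges in a $K$-coloring of the graph. By the Efron--Stein inequality over the vertices, $\mathrm{Var}(\Phi)\le Cn$.

At $u=3/4+o(1)$, coloring by types gives $\E[\Phi]\le(1+O(\epsilon)+o(1))\,dn/(8K)$. At $u=0$, every pair is joined with probability at least $d/n$, and every coloring has at least $n^2/(2K)-n/2$ monochromatic pairs. Chernoff's bound and a union bound over the $K^n$ colorings give $\E[\Phi]\ge(1-o(1))\,dn/(4K)$.

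Cover $[0,3/4]$ by intervals of length $t/\sqrt n$. Over one of them, starting at some $u_n$, the mean of $\Phi$ drops by at least $t\sqrt n/C$. By Chebyshev's inequality, thresholding $\Phi$ tests $u_n$ against $u_n+t/\sqrt n$ with total error at most $C/t^2$. We fix $t$ so that this is at most $\eta$, take $h=th_0$, and pass to a subsequence along which $u_n$ converges. By Theorem~\ref{thm:test}, it remains to show that $h_0^{\mathsf T}I^+h_0=O(\epsilon)$, since $\epsilon$ can then be chosen small enough.

\medskip\noindent\textbf{Step 2: Reduction to the posterior of the root.} Let $\phi\in\cH_\obs^+$ have norm one, and work at $\theta'=(\pi,2W)$. By \eqref{eq:scale}, $R_2\phi$ is a limit in energy of elements of $\cP'_\obs$. So $\nabla_eR_2\phi$ is observable, and its norm is at most $C$. With $s=\partial_u\log W_{z_oz_{o'}}$, we have $S_{h_0}=\frac12\nabla_e^*s$. Hence
\[
\langle\phi,S_{h_0}\rangle=\int s\,\nabla_eR_2\phi\,d\Lambda'_e\le C\,\big\|\E[s\mid\text{the two observed trees}]\big\|\ .
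\]
Let $\mu$ and $\mu'$ be the posterior laws of the root types under $\Lambda'$, each given its own observed tree. The conditional expectation above equals $\mu^{\mathsf T}(\partial_uW)\mu'/\mu^{\mathsf T}W\mu'$. Since $\pi^{\mathsf T}(\partial_uW)\pi=O(\epsilon)$, we obtain
\[
h_0^{\mathsf T}I^+h_0\le C\big(\epsilon^2+\E|\mu-\pi|^2\big)\ .
\]

\medskip\noindent\textbf{Step 3: The posterior is almost uniform.} Let $P_a^j$ be the law at $\theta'$ of the observed tree up to depth $j$, given $z_o=a$. Let $\bar P^j$ be the average of these laws, and put
\[
L_a=\frac{dP_a^j}{d\bar P^j}\le K\ ,\qquad x_j=\frac1K\sum_a\int(L_a-1)^2\,d\bar P^j\ .
\]
Then $x_0=0$ and $x_j\to K\,\E|\mu-\pi|^2$.

Under $P_a^{j+1}$, the subtrees of the children form a Poisson process with intensity $2d\,\ell_a\bar P^j$, where $\ell_a=1-u(L_a-1)/(K-1)+O(\epsilon)$. Let $\mathbb Q$ be the Poisson law with intensity $2d\,\bar P^j$, and let $L_a'=dP_a^{j+1}/d\mathbb Q$. With $\kappa=2du^2/(K-1)^2\le0.92$,
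\[
\int L_a'L_b'\,d\mathbb Q=\exp\Big(2d\int(\ell_a-1)(\ell_b-1)\,d\bar P^j\Big)=1+\kappa\int(L_a-1)(L_b-1)\,d\bar P^j+O(x_j^2+\epsilon)\ .
\]
Let $\bar L$ be the average of the $L_a'$. Since $\sum_a(L_a-1)=0$,
\[
\int(\bar L-1)^2d\mathbb Q=O(x_j^2+\epsilon)\ ,\qquad\frac1K\sum_a\int(L_a'-\bar L)^2d\mathbb Q\le\kappa x_j+O(x_j^2+\epsilon)\ .
\]
Now $x_{j+1}=K^{-1}\sum_a\int(L_a'-\bar L)^2/\bar L\,d\mathbb Q$. On the event $\{\bar L<0.96\}$, the integrand is at most $K^2$, and this event has probability $O(x_j^2+\epsilon)$. Therefore $x_{j+1}\le0.96\,x_j+C(x_j^2+\epsilon)$. For small $\epsilon$, induction gives $\sup_jx_j=O(\epsilon)$, which concludes the proof.
\end{proof}

\end{document}
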